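\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Dg}{\operatorname{Dg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\un}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[The Ewens Covariance Estimator]{The Ewens Covariance Estimator: Sharp Conditions for Equivalence with Linear Shrinkage, and Optimal Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample covariance matrix is singular when there are fewer observations than variables. Tucci and Wang proposed to average it over Ewens random permutations. They showed that, for a unit diagonal and under three sparsity conditions, the average has the same limiting spectrum as a linear shrinkage estimator. In this paper we describe the spectrum of the average with no hypothesis on the matrix. For correlation matrices we prove that their conclusion holds if and only if the mean correlation tends to zero, and we find the distance to linear shrinkage, up to absolute constants, in every unitarily invariant norm. For Gaussian data we give a rule for choosing the Ewens parameter whose risk, divided by the oracle risk, tends to one uniformly over all covariance matrices. Up to lower order factors and a dimension-free additive term, this estimator never loses to the Ledoit--Wolf oracle, and it can win by a factor proportional to the sample size.
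\end{abstract}

\maketitle

\section{Introduction}

In finance, array processing and genomics, a covariance matrix often has to be estimated from fewer observations than variables. Let $x_1,\ldots,x_n\in\mathbb{R}^m$ be independent centered vectors with covariance matrix $\Sigma$. The sample covariance matrix
\begin{equation}\label{eq:sample}
K=\frac1n\sum_{i=1}^n x_ix_i^T
\end{equation}
is unbiased, but for $n<m$ it cannot be inverted and must be regularized.

The usual remedy is linear shrinkage, which replaces $K$ by a combination of $K$ and the identity. The best weights were found by Ledoit and Wolf \cite{LW04}. Other methods transform the eigenvalues nonlinearly \cite{LW12}, exploit decay away from the diagonal \cite{BL}, or average $K$ over a group of symmetries \cite{Viana,SC}. More recently, Thornton \cite{Th} studied convex combinations of $K$ and a group average.

Following the random projection method of Marzetta, Tucci and Simon \cite{MTS}, Tucci and Wang \cite{TW} introduced the \emph{Ewens estimator}
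\[
K_\theta=\E(M_\sigma KM_\sigma^T).
\]
Here $M_\sigma$ is the matrix of a random permutation $\sigma\in S_m$, drawn with probability proportional to $\theta^{\#\mathrm{cycles}(\sigma)}$, and the expectation is over $\sigma$ only. They computed the entries of $K_\theta$ \cite[Theorem 3.1]{TW} and deduced the following \cite[Theorem 5.2]{TW}. Suppose that $K=(a_{ij})$ is symmetric, $a_{ii}=1$, and
\begin{equation}\label{eq:TW}
\sum_{i\ne j}a_{ij}^2=O(m),\quad \Big|\sum_{i\neq j}a_{ij}\Big|=o(m^{3/2}),\quad \sum_{i\ne j}\Big[\sum_{k\ne i,j}(a_{ik}+a_{kj})\Big]^2=o(m^3).
\end{equation}
If $\theta=\beta m$ and $t=\beta/(1+\beta)$, then $K_\theta$ and $t^2K+(1-t^2)I$ have the same limiting spectral distribution. They asked for the optimal conditions under which these matrices are close, for the effect of the averaging on the eigenvalues, and for a better way to choose $\theta$ from the data \cite[Remark 5.3 and Section 5.7]{TW}. We know of no later work on these three questions, and we answer them here.

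In Section \ref{sec:prop} we diagonalize the averaging operator for every conjugation invariant measure on $S_m$. This step is a standard use of class functions \cite{Dia}. It leads to Theorem \ref{thm:eig}: for every symmetric $K$ and every $\theta$, the spectral distribution of $K_\theta$ is within $1/m$ of that of a multiple of $K$ plus an explicit diagonal matrix.

Section \ref{sec:lin} contains the main result, Theorem \ref{thm:main}. For correlation matrices it replaces \eqref{eq:TW} by the single condition
\[
\sum_{i\ne j}a_{ij}=o(m^2),
\]
and shows that this condition is necessary. The unit diagonal is also relaxed, so that the theorem applies to sample covariance matrices. Theorem \ref{thm:norm} gives the necessary and sufficient condition for closeness in any unitarily invariant norm.

In Section \ref{sec:perf} we construct a parameter $\hat\theta$ from Gaussian data such that, for every $\Sigma$,
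\[
\E\|K_{\hat\theta}-\Sigma\|_F^2\le\big(1+c\min(m,n)^{-1/4}\big)\inf_{\theta>0}\E\|K_\theta-\Sigma\|_F^2 .
\]
The rule minimizes an unbiased estimate of the risk, an idea that goes back to Stein \cite{St}. For other families of covariance estimators, the oracle inequalities of \cite{LLC,BHLD} have an additive remainder of order $m^2/n$, and the ratio optimality in \cite{LZ} is proved on a class of bandable matrices. Our bound has no remainder and no restriction on $\Sigma$ or on $m/n$. We then compare $K_{\hat\theta}$ with the Ledoit--Wolf oracle. The closest comparison is that of \cite{Th}, where dominance requires $\Sigma$ to match the group sufficiently well. Ours allows a small loss and holds for all $\Sigma$.

{\bf Notation:} Throughout, $m\ge4$, and $c$ is an absolute constant that may change from line to line. We put $\one=(1,\ldots,1)^T$, $u=\one/\sqrt m$ and $P=I-uu^T$. The diagonal part of $A$ is $\Dg A$, and $\langle A,B\rangle=\Tr(AB^T)$. The Euclidean and operator norms are $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, $\|A\|_F^2=\langle A,A\rangle$ and $\|A\|_{NF}=\|A\|_F/\sqrt m$. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\le\cdots\le\lambda_m(A)$ and spectral distribution $\mu^A=\frac1m\sum_i\delta_{\lambda_i(A)}$. Matrices are real unless we say otherwise. Results of \cite{TW} are numbered as in the arXiv version.

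\section{Some Properties of the Mean Conjugate}\label{sec:prop}

\subsection{Preliminaries on the permutation action}
For a symmetric matrix $K$ set
\begin{equation}\label{eq:blocks}
\tau=\frac{\Tr K}{m},\quad \alpha=u^TKu,\quad w=PKu,\quad C=PKP,\quad \omega=\frac{\Tr C}{m-1}.
\end{equation}
Thus $K=\alpha uu^T+uw^T+wu^T+C$. Consider the spaces
\begin{align*}
\V_0&=\operatorname{span}\{uu^T,P\},\\
\V_1&=\{uy^T+yu^T+P\diag(d)P\ :\ y\perp u,\ d\perp u\},\\
\V_2&=\{B=B^T\ :\ Bu=0,\ \Dg B=0\}.
\end{align*}
They are mutually orthogonal and invariant under conjugation by permutation matrices. For $d\perp u$ we have
\begin{equation}\label{eq:PDP}
\Dg(P\diag(d)P)=(1-2/m)\diag(d).
\end{equation}
Define
\begin{equation}\label{eq:proj}
\Pi_0K=\alpha uu^T+\omega P,\qquad
\Pi_1K=uw^T+wu^T+\frac m{m-2}P\Big(\Dg C-\frac{\Tr C}mI\Big)P.
\end{equation}
By \eqref{eq:PDP}, the remainder $\Pi_2K=K-\Pi_0K-\Pi_1K$ lies in $\V_2$. Hence the three spaces span the symmetric matrices, and $\Pi_j$ is the orthogonal projection onto $\V_j$.

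Let $\nu$ be a probability measure on $S_m$ that is constant on conjugacy classes, and put $K_\nu=\E_\nu(M_\sigma KM_\sigma^T)$. Let $f$ and $g$ be the numbers of fixed points and of $2$-cycles of $\sigma$, and set
\[
\rho_1=\frac{\E_\nu f-1}{m-1},\quad
\rho_2=\frac{\E_\nu[f(f-3)+2g]}{m(m-3)},\quad
\rho_3=\frac{\E_\nu[(f-1)(f-2)-2g]}{(m-1)(m-2)}.
\]

\begin{proposition}\label{prop:diag}
If $K$ is symmetric, then
\[
K_\nu=\Pi_0K+\rho_1\Pi_1K+\rho_2\Pi_2K.
\]
If $K$ is antisymmetric, then $K_\nu=\rho_1(K-PKP)+\rho_3PKP$. For the Ewens measure, with $N=\theta+m-1$,
\begin{equation}\label{eq:rho}
\rho_1=\frac{\theta-1}N,\qquad \rho_2=\frac{\theta(\theta-1)}{N(N-1)},\qquad \rho_3=\frac{(\theta-1)(\theta-2)}{N(N-1)}.
\end{equation}
\end{proposition}

\begin{remark}
By linearity this determines $K_\nu$ for every complex matrix $K$. The Ewens case is equivalent to \cite[Theorem 3.1]{TW}. The estimator of \cite{Th} for the group $S_m$ corresponds to $\rho_1=\rho_2$.
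\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:diag}]
Conjugation fixes $\V_0$ pointwise. The matrix $\E_\nu M_\sigma$ commutes with all permutation matrices, fixes $u$ and has trace $\E_\nu f$, so it equals $uu^T+\rho_1P$. Conjugation acts on $\V_1$ by permuting $y$ and $d$. The average therefore acts as $\rho_1$ on $\V_1$, and likewise on the matrices $uy^T-yu^T$.

Now let $B$ have zero diagonal and zero row and column sums, and let $i\ne j$. The probability that $(\sigma(i),\sigma(j))=(k,l)$ depends only on the pattern of coincidences between $(k,l)$ and $(i,j)$. Write $*$ for an index outside $\{i,j\}$. The sums of $B_{kl}$ over the patterns $(i,*)$ and $(*,j)$ are both $-B_{ij}$. Those over $(j,*)$ and $(*,i)$ are both $-B_{ji}$, and that over $(*,*)$ is $B_{ij}+B_{ji}$. Thus $B_\nu=pB+p'B^T$, where $p$ and $p'$ depend only on $\nu$. So the average is a scalar on $\V_2$ and on the antisymmetric matrices that annihilate $u$.

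On the symmetric and antisymmetric matrices, conjugation by $M_\sigma$ has traces $\frac12(f^2\pm(f+2g))$. We subtract the contributions $2+2(f-1)$ and $f-1$ of the spaces treated first, and divide by the remaining dimensions $m(m-3)/2$ and $(m-1)(m-2)/2$. This identifies the scalars as $\rho_2$ and $\rho_3$.

Under the Ewens measure a given point is fixed with probability $\theta/N$. Two given points are both fixed with probability $\theta^2/(N(N-1))$, and are exchanged with probability $\theta/(N(N-1))$; see the proof of \cite[Theorem 3.1]{TW}. Substitution gives \eqref{eq:rho}.
\end{proof}

\subsection{The eigenvalues of the Ewens estimator}
The next result needs no assumption on the entries of $K$ or on the size of $\theta$.

\begin{theorem}\label{thm:eig}
Let $K$ be symmetric, let $\theta>0$, and put
\[
T_\theta=\rho_2K+\frac{m(\theta-1)}{N(N-1)}\Dg C+\frac{\Tr C}{N-1}I .
\]
Then $K_\theta=\alpha uu^T+\rho_1(uw^T+wu^T)+PT_\theta P$. Consequently
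\[
\lambda_{i-1}(T_\theta)\le\lambda_i(K_\theta)\le\lambda_{i+1}(T_\theta)\qquad(1<i<m),
\]
and the distribution functions of $\mu^{K_\theta}$ and $\mu^{T_\theta}$ differ by at most $1/m$.
\end{theorem}

\begin{proof}
Write $K_\theta=\rho_2K+(\rho_1-\rho_2)\Pi_1K+(1-\rho_2)\Pi_0K$, where
\[
\rho_1-\rho_2=\frac{(m-2)(\theta-1)}{N(N-1)},\qquad 1-\rho_2=\frac{(m-1)(N+\theta-1)}{N(N-1)}.
\]
Inserting \eqref{eq:proj} gives the formula. It shows that $K_\theta$ and $T_\theta$ have the same compression to the hyperplane $u^\perp$. By Cauchy's interlacing theorem, each of them has in $(-\infty,x]$ either as many eigenvalues as this compression or one more. Both claims follow.
\end{proof}

\section{The Ewens Estimator and Linear Shrinkage}\label{sec:lin}

\subsection{Asymptotic behavior of the spectrum}
We consider sequences of symmetric matrices whose size $m$ tends to infinity. We write $A\simeq B$ if $\int\varphi\,d\mu^A-\int\varphi\,d\mu^B\to0$ for every continuous $\varphi$ with compact support. In that case, if one spectral distribution converges weakly to a probability measure, then the other has the same limit. We use three standard facts.
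\begin{enumerate}
\item[(F1)] $A\simeq B$ if the difference of the distribution functions tends to zero uniformly, or if $\|A-B\|_1=o(m)$. To see this, take $\varphi$ smooth and use integration by parts, or Lidskii's inequality $\sum_i|\lambda_i(A)-\lambda_i(B)|\le\|A-B\|_1$ \cite{Bh}.
\item[(F2)] If $p_m\to p>0$ and $q_m\to q$, then $A\simeq B$ if and only if $p_mA+q_mI\simeq pB+qI$. Indeed, $\varphi(p_mx+q_m)\to\varphi(px+q)$ uniformly.
\item[(F3)] If $A,B\succeq0$ have traces $O(m)$ and $A\simeq B$, then for every fixed $k>0$ we have $\log\det(A+kI)-\log\det(B+kI)=o(m)$. Indeed, the trace bound makes $\log(x+k)$ uniformly integrable.
\end{enumerate}
The relevant conditions on $K=(a_{ij})$ concern only its diagonal and its row sums:
\[
\text{(D)}\quad\sum_i|a_{ii}-1|=o(m),\qquad\qquad
\text{(R)}\quad\sum_i\Big|\sum_ja_{ij}\Big|=o(m^2).
\]

\begin{theorem}\label{thm:main}
Let $K$ be symmetric and normalized by $\Tr K=m$. For $\beta>0$ and $t=\beta/(1+\beta)$, consider the statement
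\begin{equation}\label{eq:equiv}
K_{\beta m}\simeq t^2K+(1-t^2)I.
\end{equation}
\begin{enumerate}
\item If {\rm(D)} and {\rm(R)} hold, then \eqref{eq:equiv} holds for every $\beta>0$.
\item If $K\succeq0$, then {\rm(R)} is equivalent to $\sum_{i\ne j}a_{ij}=o(m^2)$, and it follows from \eqref{eq:equiv} for any one value of $\beta$.
\item If $K\succeq0$ and \eqref{eq:equiv} holds for two different values of $\beta$, then {\rm(D)} holds.
\end{enumerate}
In particular, for correlation matrices and any given $\beta>0$, \eqref{eq:equiv} holds if and only if $\sum_{i\ne j}a_{ij}=o(m^2)$.
\end{theorem}

\begin{remark}
If $a_{ii}=1$, then $\sum_{i\ne j}a_{ij}^2=o(m^2)$ already implies (R), by the Cauchy--Schwarz inequality. So part (1) contains \cite[Theorem 5.2]{TW}. The last two conditions in \eqref{eq:TW} can be dropped, and $O(m)$ in the first can be replaced by $o(m^2)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
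Put $r=K\one$, $\gamma=\one^TK\one/m^2$ and $G=\Dg C$. Then $G_{ii}=a_{ii}-2r_i/m+\gamma$ and $\Tr G=m(1-\gamma)$. Therefore
\begin{equation}\label{eq:R}
\text{(R) implies}\quad \gamma\to0\quad\text{and}\quad\|G-\Dg K\|_1=o(m).
\end{equation}
For $\theta=\beta m$ we have
\[
\rho_2\to t^2,\qquad \frac{m(\theta-1)}{N(N-1)}\to t(1-t),\qquad \frac m{N-1}\to1-t .
\]

(1) By (D) and \eqref{eq:R}, $\|G-I\|_1=o(m)$, and so $\|T_\theta-\rho_2K-(1-t^2)I\|_1=o(m)$. Now apply Theorem \ref{thm:eig}, (F1) and (F2).

(2) For $K\succeq0$ we have $0\le\gamma\le1$ and $|r_i|\le m\sqrt{\gamma a_{ii}}$. Hence $m^2\gamma\le\sum_i|r_i|\le m^2\sqrt\gamma$, which proves the first claim. Moreover $G\succeq0$ and $\|G\|_1\le\|K\|_1=m$. Theorem \ref{thm:eig} and (F1) then give, with no further hypothesis,
\begin{equation}\label{eq:univ}
K_{\beta m}\simeq t^2K+t(1-t)G+(1-t)(1-\gamma)I.
\end{equation}
Assume \eqref{eq:equiv}, and pass to a subsequence along which $\gamma\to\gamma_0$. By \eqref{eq:univ} and (F2),
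\begin{equation}\label{eq:shift}
K+yG\simeq K+zI,\qquad\text{where } y=\frac{1-t}t=\frac1\beta,\quad z=y\Big(1+\frac{\gamma_0}t\Big).
\end{equation}
Fix $k>0$ and let $A=K+kI$. Since $\log(1+x)\le x$,
\[
\log\det(A+yG)-\log\det A\le y\Tr(A^{-1}G)\le ym/k .
\]
The function $x\mapsto\log(1+z/(x+k))$ is convex on $[0,\infty)$, and $\mu^K$ has mean one. By Jensen's inequality,
\[
\log\det(A+zI)-\log\det A\ge m\log\Big(1+\frac z{1+k}\Big).
\]
Thus \eqref{eq:shift} and (F3) give $k\log(1+z/(1+k))\le y$. Letting $k\to\infty$ we get $z\le y$, that is, $\gamma_0=0$. Hence $\gamma\to0$.

(3) By part (2) and \eqref{eq:shift}, there are $0<y_1<y_2$ with $K+y_jG\simeq K+y_jI$ for $j=1,2$. Put
\[
k=2y_2,\qquad A=K+kI,\qquad B=G-I,\qquad Z=A^{-1/2}BA^{-1/2}.
\]
Since $B\succeq-I$, we have $Z\succeq-I/k$. Fact (F3), with $k-y_j$ in place of $k$, gives
\[
\Tr\log(I+y_jZ)=\log\det(A+y_jB)-\log\det A=o(m).
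\]
So $\Tr h(Z)=o(m)$, where for $x\ge-1/k$
\[
h(x)=\frac{\log(1+y_1x)}{y_1}-\frac{\log(1+y_2x)}{y_2},\qquad h'(x)=\frac{(y_2-y_1)x}{(1+y_1x)(1+y_2x)}.
\]
The function $h$ vanishes at $0$, decreases strictly to the left of $0$ and increases strictly to the right. Hence, for each fixed $\delta>0$, only $o(m)$ eigenvalues of $Z$ lie below $-\delta$.

By Sylvester's law of inertia, $B+\delta A=A^{1/2}(Z+\delta I)A^{1/2}$ has $o(m)$ negative eigenvalues, and each of them is at least $-1$. Let $Q$ be the coordinate projection onto $\{i:B_{ii}<0\}$. Then
\[
-\Tr(QB)=-\Tr\big(Q(B+\delta A)\big)+\delta\Tr(QA)\le o(m)+\delta(1+k)m .
\]
The matrix $B$ is diagonal and $\Tr B\le0$, so $\|B\|_1\le-2\Tr(QB)$. As $\delta$ is arbitrary, $\|G-I\|_1=o(m)$. Together with \eqref{eq:R}, this is (D).
\end{proof}

\begin{remark}
One value of $\beta$ is not enough in part (3). Let $4\mid m$, let $z\in\{\pm1\}^{m/2}$ have sum zero, and take $K=(1+t)zz^T\oplus(1-t)I_{m/2}$. Then (R) holds and (D) fails. By \eqref{eq:R} and \eqref{eq:univ}, both sides of \eqref{eq:equiv} have the limiting distribution $\frac12(\delta_{1-t^2}+\delta_{1-t^3})$.
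\end{remark}

\subsection{The distance in unitarily invariant norms}
Let $\un{\cdot}$ be a unitarily invariant norm that equals one on rank one orthogonal projections. Then $\|A\|\le\un A\le\|A\|_1$, $\un{\Dg A}\le\un A$ and $\un{PAP}\le\un A$ \cite[Chapter IV]{Bh}.

\begin{theorem}\label{thm:norm}
Let $K$ be symmetric, let $\nu$ be conjugation invariant, and put $L=\rho_2K+(1-\rho_2)\tau I$ and
\[
\Delta=|\rho_1-\rho_2|\big(\un{\Dg K-\tau I}+\|w\|\big)+|1-\rho_2|\,|\alpha-\tau| .
\]
Then $\Delta/3\le\un{K_\nu-L}\le6\Delta$.
\end{theorem}

\begin{remark}\label{rem:norm}
For the Ewens measure with $\theta=\beta m$ and $m$ large, the theorem reads
\begin{equation}\label{eq:asymp}
\un{K_\theta-L}\asymp\un{\Dg K-\tau I}+\|Ku-\tau u\|,
\end{equation}
with constants depending only on $\beta$. If $a_{ii}=1$, it follows that
\begin{align*}
\|K_\theta-L\|_{NF}\to0&\iff\textstyle\sum_i\big(\sum_{j\ne i}a_{ij}\big)^2=o(m^2),\\
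\|K_\theta-L\|\to0&\iff\textstyle\sum_i\big(\sum_{j\ne i}a_{ij}\big)^2=o(m).
\end{align*}
The second kind of closeness controls each eigenvalue, and the eigenvectors of separated eigenvalues. In \cite[Remark 5.3]{TW} it is obtained under three conditions, one of which is $\sum_{i\ne j}a_{ij}^2=O(1)$. Since $\rho_2=t^2+O(1/m)$, replacing $\rho_2$ by $t^2$ moves $L$ by $O(\un{K-\tau I}/m)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Subtracting $\tau I$ from $K$ changes neither $\Delta$ nor $E=K_\nu-L$, so assume $\tau=0$. By Proposition \ref{prop:diag},
\[
E=(1-\rho_2)\Pi_0K+(\rho_1-\rho_2)\Pi_1K .
\]
Both $\Pi_0K=\alpha(uu^T-P/(m-1))$ and $\Pi_2K$ have zero diagonal, so $\Dg\Pi_1K=\Dg K$. Hence
\[
\Dg E=(\rho_1-\rho_2)\Dg K,\qquad PEu=(\rho_1-\rho_2)w,\qquad u^TEu=(1-\rho_2)\alpha .
\]
Each of the three terms of $\Delta$ is therefore at most $\un E$.

For the upper bound, $\un{\Pi_0K}\le2|\alpha|$. Also $\Pi_1K=uw^T+wu^T+P\diag(d)P$, where by \eqref{eq:PDP}
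\[
(1-2/m)\diag(d)=\Dg K-\Dg(uw^T+wu^T).
\]
Since $m\geq4$ and $\un{uw^T+wu^T}\le2\|w\|$, we get $\un{\Pi_1K}\le2\un{\Dg K}+6\|w\|$.
\end{proof}

\subsection{Sample covariance matrices}
For random $K$ we say that \eqref{eq:equiv} holds in probability if the convergence holds in probability for each test function.

\begin{corollary}\label{cor:sample}
Let $K$ be as in \eqref{eq:sample} with $x_i\sim N(0,\Sigma)$, where $\Sigma\succ0$ and $\Sigma_{ii}=1$. Fix $\beta>0$ and let $m,n\to\infty$.
\begin{enumerate}
\item Statement \eqref{eq:equiv} holds in probability if and only if $\one^T\Sigma\one=o(m^2)$.
\item If $m=O(n)$, then $\|K_{\beta m}-t^2K-(1-t^2)I\|_{NF}\to0$ in probability if and only if $\|\Sigma\one\|=o(m)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Let $\Sigma$ be the long-range dependence matrix, with entries $\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$ for $k=i-j$ and $1/2\le H<1$. The entries are nonnegative, their sum is $m^{2H}$, and each row sum is at most $2m^{2H-1}$. So $\|\Sigma u\|\asymp m^{2H-1}$. The spectral distributions therefore agree in the limit for every $H<1$, while the distance in (2) tends to zero exactly when $H<3/4$. For $H>3/4$ the proof shows that it grows like $m^{2H-3/2}$. This is consistent with the growth seen numerically for $H=0.9$ in \cite[Remark 5.5]{TW}.
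\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
We have $\E(a_{ii}-1)^2=2/n$, and $\one^TK\one/\one^T\Sigma\one$ has the law of $\chi^2_n/n$. So, in probability, this ratio and $\tau$ tend to one and $\|\Dg K-I\|_{NF}\to0$. For (1), apply Theorem \ref{thm:main} to $K/\tau$ along subsequences on which these limits hold almost surely. For the necessity, choose the subsequence so that the convergence in \eqref{eq:equiv} is also almost sure for a countable dense set of test functions.

For (2), note that $\|K\|_{NF}\le\tau\sqrt m$. By Remark \ref{rem:norm}, the distance tends to zero if and only if $\|Ku\|/\sqrt m\to0$. Finally,
\[
\E\|(K-\Sigma)u\|^2=\frac{m\,u^T\Sigma u+\|\Sigma u\|^2}n\le\frac{2m}n\|\Sigma u\|,
\]
so that $\|Ku\|=\|\Sigma u\|+O_P(\|\Sigma u\|^{1/2})$.
\end{proof}

\section{Performance}\label{sec:perf}

From now on $K$ is given by \eqref{eq:sample} with $x_i\sim N(0,\Sigma)$ and $\Sigma\succ0$. The symbols $\tau,\alpha,w,C,\omega$ of \eqref{eq:blocks} now refer to $\Sigma$. Put
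\[
s_j=\|\Pi_j\Sigma\|_F^2,\quad v_j=\E\|\Pi_j(K-\Sigma)\|_F^2,\quad s=s_1+s_2,\quad v=v_1+v_2 .
\]
By Proposition \ref{prop:diag}, the risk of the Ewens estimator is
\begin{equation}\label{eq:risk}
R(\theta)=\E\|K_\theta-\Sigma\|_F^2=v_0+\sum_j\big[\rho_j^2v_j+(1-\rho_j)^2s_j\big].
\end{equation}
Here and below, sums over $j$ run over $j=1,2$. We allow $\theta=\infty$, with $\rho_1=\rho_2=1$. For $\theta<1$ both $\rho_j$ are negative, so $R(\theta)\ge R(1)$. The oracle risk $R^*=\inf_{\theta>0}R(\theta)$ is therefore attained on $[1,\infty]$. On that interval \eqref{eq:rho} gives
\begin{equation}\label{eq:order}
0\le\rho_1^2\le\rho_2\le\rho_1\le1 .
\end{equation}

\subsection{Choosing the parameter $\theta$}
The rule of \cite{TW} substitutes $K$ for $\Sigma$ in the risk. This overestimates $s_j$, because $\E\|\Pi_jK\|_F^2=s_j+v_j$. We use unbiased estimates instead, as is done for other estimators in \cite{LLC,Tou}. With $Y_i=x_ix_i^T$, let
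\[
\hat v_j=\frac1{n(n-1)}\sum_{i=1}^n\|\Pi_j(Y_i-K)\|_F^2,\qquad \hat s_j=\|\Pi_jK\|_F^2-\hat v_j .
\]
Define $\hat\theta$ as the smallest minimizer of
\[
\hat R(\theta)=\sum_j\big[\rho_j^2\hat v_j+(1-\rho_j)^2\hat s_j\big]
\qquad\text{over}\quad\Theta=\{1\}\cup[1+m^{3/4},\infty].
\]

\begin{theorem}\label{thm:oracle}
There is an absolute constant $c$ such that, for all $m\ge4$, $n\ge20$ and $\Sigma\succ0$,
\[
\E\|K_{\hat\theta}-\Sigma\|_F^2\le\big(1+c\,(m^{-1/4}+n^{-1/4})\big)R^* .
\]
\end{theorem}

\begin{remark}
The gap in $\Theta$ is what removes the additive remainder. When $\Sigma$ is close to $\V_0$, the oracle risk is very small, and the gap keeps the noise from moving $\hat\theta$ away from $1$. Small weights are suppressed for a similar purpose in the penalized Stein rule of Cavalier and Tsybakov \cite{CT}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
We use the moment bounds of Appendix \ref{app}, where the number $\kappa$ and the random variables $\zeta$ and $W$ are defined. Write $\hat\rho_j=\rho_j(\hat\theta)$, $\hat s=\hat s_1+\hat s_2$, $\hat v=\hat v_1+\hat v_2$ and
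\[
q_j=s_j+v_j,\qquad \xi_j=\hat s_j-\langle\Pi_jK,\Pi_j\Sigma\rangle,\qquad \varepsilon=\frac1{1+m^{1/4}}.
\]

\emph{Step 1: reduction to a cross term.} A parameter $\theta>1$ lies in $\Theta$ exactly when $\rho_1\ge\varepsilon$. If it does not, then \eqref{eq:risk} and \eqref{eq:order} give $R(\theta)\ge(1-\varepsilon)^2R(1)$. So $\min_\Theta R\le(1-\varepsilon)^{-2}R^*$. Expanding the squares shows that
\[
\|K_\theta-\Sigma\|_F^2-\hat R(\theta)-2\sum_j\rho_j\xi_j
\]
does not depend on $\theta$. We compare $\hat\theta$ with a minimizer of $R$ on $\Theta$ and use $\E\xi_j=0$. This gives
\[
\E\|K_{\hat\theta}-\Sigma\|_F^2\le\frac{R^*}{(1-\varepsilon)^2}+2\Gamma,\qquad
\Gamma=\E\sum_j\hat\rho_j\xi_j=-\E\sum_j(1-\hat\rho_j)\xi_j .
\]
It remains to prove that $\Gamma\le c(m^{-1/4}+n^{-1/4})R^*$.

\emph{Step 2: the noise level and the oracle risk.} In \eqref{eq:risk}, either $\rho_1\le1/2$ and both $(1-\rho_j)^2\ge1/4$, or $\rho_1>1/2$ and both $\rho_j^2\ge1/16$. With Lemma \ref{lem:var} we obtain
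\begin{equation}\label{eq:lower}
R^*\ge\frac{2(\alpha^2+\omega^2)}n+\frac{\min(s,v)}{16}.
\end{equation}
Put
\[
\eta=\frac1n+\frac{\omega^2}{nR^*}\le1,\qquad b=\frac v{\max(s,v)}\le 1 .
\]
Since $C-\omega P=P(\Sigma-\Pi_0\Sigma)P$, we have $\|C\|\le\omega+\sqrt s$. By \eqref{eq:lower},
\[
\frac{b\|C\|^2}n\le\frac{2\omega^2+2\min(s,v)}n\le32\eta R^*,\qquad
\frac{b\,\alpha\|C\|}n\le\sqrt{32\eta}\,R^* .
\]
The bound $n\kappa\le8\alpha\|C\|+4\|C\|^2$ of Lemma \ref{lem:var} now gives
\begin{equation}\label{eq:kappa}
b\kappa\le c\sqrt\eta\,R^* .
\end{equation}

\emph{Step 3: the case $s\le v$.} Here $s\le16R^*$ and $\kappa\le c\sqrt\eta R^*$. Let $D=(\sum_j\hat\rho_j^2q_j)^{1/2}$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:mom}, $\Gamma\le\E D\zeta$. In the same way, $\hat R(\hat\theta)\le\hat R(1)$ gives
\[
\sum_j\hat\rho_j^2\hat v_j\le\sum_j(2\hat\rho_j-\hat\rho_j^2)\hat s_j\le s+2\sum_j\hat\rho_j|\hat s_j-s_j|\le s+2D\zeta .
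\]
Since $W\ge1$ and $v_j\le W\hat v_j$, it follows that $D^2\le2Ws+2WD\zeta$. Hence
\[
D\le2W(\sqrt s+\zeta).
\]
Because of the gap in $\Theta$ and \eqref{eq:order}, either $D=0$ or $D^2\ge\varepsilon^4v$. In both cases
\[
D\le\varepsilon^{-1}v^{-1/4}D^{3/2}.
\]
Recall that $\|W\|_{L^2}\le c$ and $\|\zeta\|_{L^{10}}\le c\sqrt\kappa$. For $p\in\{1,3/2\}$ we have $\frac p2+\frac{p+1}{10}\le1$, so H\"older's inequality gives
\[
\E D^p\zeta\le c\sqrt\kappa\,(\sqrt s+\sqrt\kappa)^p\le c\,\eta^{1/4}(R^*)^{(1+p)/2}.
\]
Using both values of $p$, and $\eta^{1/4}\le n^{-1/4}+(\omega^2/(nR^*))^{1/4}$, we get
\[
\frac\Gamma{R^*}\le c\,\eta^{1/4}\min\Big\{1,\frac1\varepsilon\Big(\frac{R^*}v\Big)^{1/4}\Big\}
\le c\,n^{-1/4}+\frac c\varepsilon\Big(\frac{\omega^2}{nv}\Big)^{1/4}.
\]
By Lemma \ref{lem:var}, $\omega^2/(nv)\le(m-1)^{-2}$. So the last term is at most $cm^{-1/4}$.

\emph{Step 4: the case $s>v$.} Here $v\le16R^*$, and so $\eta\le1/n+16/(m-1)^2$. Let $d_j=1-\hat\rho_j$. By \eqref{eq:order}, $d_1\le d_2\le2d_1$. The inequality $\hat R(\hat\theta)\le\hat R(\infty)$ reads
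\[
\sum_jd_j^2\|\Pi_jK\|_F^2\le2\sum_jd_j\hat v_j,
\]
and it implies $d_1^2\hat s\le4d_1\hat v$. If $\hat s\ge s/2$, then $d_1\le8\hat v/s$. Otherwise
\[
d_1\le1\le\frac{4(\hat s-s)^2}{s^2}\le\frac{4(s+v)\zeta^2}{s^2}\le\frac{8\zeta^2}s .
\]
By Lemma \ref{lem:mom} and $\kappa\le v$, we conclude that $\|d_1\|_{L^2}\le cv/s$. The second expression for $\Gamma$ and \eqref{eq:kappa} now give
\[
\Gamma\le2\sqrt{s+v}\;\E d_1\zeta\le c\,v\sqrt{\kappa/s}=c\sqrt{v\,b\kappa}\le c\,\eta^{1/4}R^* .
\]
This completes the proof.
\end{proof}

\subsection{Comparison with the Ledoit--Wolf oracle}
Let $S=\|\Sigma-\tau I\|_F^2$ and $V=v_0+v=\E\|K-\Sigma\|_F^2$. For a fixed $\rho$, the least risk of $\rho K+\rho'I$ over nonrandom $\rho'$ is $\rho^2V+(1-\rho)^2S$. As in \cite{LW04}, the best weight is $\rho=S/(S+V)$, and the oracle risk of linear shrinkage is
\begin{equation}\label{eq:LW}
R_{LW}=\rho^2V+(1-\rho)^2S=\rho V=(1-\rho)S .
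\end{equation}

\begin{theorem}\label{thm:LW}
For every $\Sigma\succ0$,
\[
R^*\le\Big(1+\frac{21}n+\frac6m\Big)R_{LW}+\frac{8\tau^2}n .
\]
Consequently, for $n\ge20$,
\[
\E\|K_{\hat\theta}-\Sigma\|_F^2\le\big(1+c\,(m^{-1/4}+n^{-1/4})\big)R_{LW}+\frac{c\,\tau^2}n .
\]
On the other hand, if $20\le n\le m$ and $\Sigma=I+n^{-1/2}\one\one^T$, then $\E\|K_{\hat\theta}-\Sigma\|_F^2\le cR_{LW}/n$.
\end{theorem}

\begin{remark}
A term of order $\tau^2/n$ is unavoidable, because the linear oracle knows $\tau$. For $\Sigma=\tau I$ we have $R_{LW}=0$ and $R^*=4\tau^2/n$. For comparison, the risk of $K$ is at least $m^2\tau^2/n$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:LW}]
Choose $\theta\ge1$ with $\rho_2=\rho$. By \eqref{eq:order}, $\rho_1^2\le\rho\le\rho_1$. Also $S=s+\|\Pi_0\Sigma-\tau I\|_F^2\ge s+(\alpha-\tau)^2$. So \eqref{eq:risk} gives
\begin{equation}\label{eq:comp}
R(\theta)\le R_{LW}+(1-\rho^2)v_0+\rho(1-\rho)v_1-(1-\rho)^2(\alpha-\tau)^2 .
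\end{equation}
By Lemma \ref{lem:var}, the bound $\|\Sigma\|^2\le2\tau^2+2S$ and \eqref{eq:LW},
\[
(1-\rho^2)v_0\le\frac{8\tau^2}n+\frac{16R_{LW}}n .
\]
Since $\|\Sigma\|_F^2=m\tau^2+S$, the same lemma gives $nv_1\le2|\alpha-\tau|m\tau+6m\tau^2+4S$ and $m^2\tau^2\le nV$. Using $2xy\le x^2+y^2$ on the first term, we obtain
\begin{align*}
\rho(1-\rho)v_1&\le(1-\rho)^2(\alpha-\tau)^2+\frac{\rho^2V}n+\frac{6\rho V}m+\frac{4(1-\rho)S}n\\
&\le(1-\rho)^2(\alpha-\tau)^2+\Big(\frac5n+\frac6m\Big)R_{LW}.
\end{align*}
Inserting both bounds in \eqref{eq:comp} proves the first claim. The second follows from Theorem \ref{thm:oracle}.

In the example, $\Sigma=I+kuu^T$ with $k=m/\sqrt n\ge1$. Then $s=0$, so $R^*=v_0=2((1+k)^2+1)/n\le10k^2/n$. Also $S=k^2(1-1/m)\le V$, so $R_{LW}\ge S/2\ge3k^2/8$. Thus $R^*\le27R_{LW}/n$, and Theorem \ref{thm:oracle} applies.
\end{proof}

\subsection{Comments}
On the basis of simulations, Tucci and Wang suggested that a well tuned Ewens estimator would be preferable to linear shrinkage. Theorems \ref{thm:oracle} and \ref{thm:LW} make this precise for Gaussian data and Frobenius loss. We have not evaluated the constant $c$, so these bounds do not predict the performance at small sample sizes. We do not know whether the exponent $1/4$ can be improved. Non-Gaussian data, other loss functions, a comparison with nonlinear shrinkage and the hybrid operators of \cite[Section 4]{TW} are not treated here.

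\appendix
\section{Computing the moments}\label{app}

We keep the notation of Section \ref{sec:perf}. For jointly Gaussian centered variables we have $\Var(XX')=\E X^2\,\E X'^2+(\E XX')^2$. For symmetric $B$ and $x\sim N(0,\Sigma)$ we have $\Var(x^TBx)=2\Tr\big((B\Sigma)^2\big)$. Define
\[
\kappa=\max\big\{\Var\langle B,K\rangle\ :\ B\in\V_1\oplus\V_2,\ \|B\|_F=1\big\}.
\]

\begin{lemma}\label{lem:var}
We have $nV=m^2\tau^2+\|\Sigma\|_F^2$, and
\begin{gather*}
2(\alpha^2+\omega^2)\le nv_0\le4\|\Sigma\|^2,\qquad nv\ge(m-1)^2\omega^2,\\
nv_1\le2\alpha m\tau+4\|\Sigma\|_F^2,\qquad \kappa\le v,\qquad n\kappa\le8\alpha\|C\|+4\|C\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Summing the variances of the entries of $K$ gives $V$. By \eqref{eq:proj},
\[
nv_0=2\alpha^2+\frac{2\|C\|_F^2}{m-1},
\]
and both bounds on $v_0$ follow because $C$ has rank $m-1$. Next, $m\tau=\alpha+\Tr C$ and $\|\Sigma\|_F^2=\alpha^2+2\|w\|^2+\|C\|_F^2$. Hence $nv=nV-nv_0\ge(\Tr C)^2$.

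For symmetric $A$, \eqref{eq:proj} and $m\ge4$ give
\[
\|\Pi_1A\|_F^2=\langle\Pi_1A,A\rangle\le2\|PAu\|^2+2\|\Dg(PAP)\|_F^2.
\]
With $A=K-\Sigma$ this yields $nv_1\le2(\alpha\Tr C+\|w\|^2)+4\sum_iC_{ii}^2$, which implies the bound on $v_1$.

The inequality $\kappa\le v$ follows from the Cauchy--Schwarz inequality. Finally, let $B\in\V_1\oplus\V_2$ with $\|B\|_F=1$. Then $B=uy^T+yu^T+PBP$ with $y\perp u$ and $\|y\|^2\le1/2$, so
\[
x^TBx=2(u^Tx)(y^Tx)+x^TPBPx.
\]
The two terms have variances at most $4\alpha\|C\|$ and $2\|C\|^2$. The variance of their sum is at most twice the total.
\end{proof}

We need two facts about a nonzero polynomial $Q$ of degree at most four in jointly Gaussian variables. The constants do not depend on the number of variables. By hypercontractivity \cite[Chapter 5]{Ja}, $\|Q\|_{L^{10}}\le c\|Q\|_{L^2}$ and $\|Q\|_{L^2}\le c\|Q\|_{L^1}$. By the Carbery--Wright inequality \cite[Theorem 8]{CW}, $\mathbb{P}(|Q|\le\delta\|Q\|_{L^2})\le c\delta^{1/4}$ for all $\delta>0$.

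\begin{lemma}\label{lem:mom}
Let $n\ge20$. Then $\E\xi_j=0$, and there is a random variable $\zeta\ge0$ such that
\[
\sum_j\frac{\xi_j^2}{q_j}\le\zeta^2,\qquad\sum_j\frac{(\hat s_j-s_j)^2}{q_j}\le\zeta^2,\qquad\|\zeta\|_{L^{10}}\le c\sqrt\kappa .
\]
Moreover $\|\hat v\|_{L^2}\le cv$, and $W=\max(1,v_1/\hat v_1,v_2/\hat v_2)$ satisfies $\|W\|_{L^2}\le c$.
\end{lemma}

\begin{proof}
Note that $v_j>0$, since $\Sigma\succ0$. Expanding the definition gives
\[
\hat s_j=\frac1{n(n-1)}\sum_{i\ne k}\langle\Pi_jY_i,\Pi_jY_k\rangle.
\]
Hence $\hat s_j-s_j=2A_j+U_j$ and $\xi_j=A_j+U_j$, where
\[
A_j=\langle K-\Sigma,\Pi_j\Sigma\rangle,\qquad
U_j=\frac1{n(n-1)}\sum_{i\ne k}\langle\Pi_j(Y_i-\Sigma),\Pi_j(Y_k-\Sigma)\rangle
\]
have mean zero. The covariance operator $\Lambda_j$ of $\Pi_jY_1$ has norm at most $n\kappa$ and trace $nv_j$. The terms of $U_j$ for different unordered pairs are uncorrelated. Therefore
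\[
\E A_j^2\le\kappa s_j,\qquad\E U_j^2=\frac{2\Tr\Lambda_j^2}{n(n-1)}\le4\kappa v_j .
\]
Take $\zeta^2=\sum_j(2|A_j|+|U_j|)^2/q_j$. Hypercontractivity gives the bound on $\zeta$.

Next, $\hat v_j$ is the average over $i<k$ of $Q_{i,k}=\|\Pi_j(Y_i-Y_k)\|_F^2/(2n)$. These are nonnegative quartic polynomials with mean $v_j$. Hypercontractivity gives $\|\hat v_j\|_{L^2}\le cv_j$, and the Carbery--Wright inequality gives $\E(v_j/Q_{1,2})^{1/5}\le c$. We may also write $\hat v_j$ as the average over $\pi\in S_n$ of
\[
\frac1{10}\sum_{l=1}^{10}Q_{\pi(2l-1),\pi(2l)},
\]
in which the ten terms are independent. By the convexity of $x^{-2}$ and the inequality of arithmetic and geometric means,
\[
\E(v_j/\hat v_j)^2\le\big(\E(v_j/Q_{1,2})^{1/5}\big)^{10}\le c .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BL} P. J. Bickel and E. Levina, Regularized estimation of large covariance matrices, \emph{Ann. Statist.} 36 (2008), 199--227.

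\bibitem{BHLD} P. Boileau, N. S. Hejazi, M. J. van der Laan and S. Dudoit, Cross-validated loss-based covariance matrix estimator selection in high dimensions, arXiv:2102.09715.

\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$, \emph{Math. Res. Lett.} 8 (2001), 233--248.

\bibitem{CT} L. Cavalier and A. B. Tsybakov, Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation, \emph{Math. Methods Statist.} 10 (2001), 247--282.

\bibitem{Dia} P. Diaconis, \emph{Group Representations in Probability and Statistics}, Institute of Mathematical Statistics, 1988.

\bibitem{Ja} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{LW04} O. Ledoit and M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, \emph{J. Multivariate Anal.} 88 (2004), 365--411.

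\bibitem{LW12} O. Ledoit and M. Wolf, Nonlinear shrinkage estimation of large-dimensional covariance matrices, \emph{Ann. Statist.} 40 (2012), 1024--1060.

\bibitem{LLC} H. Lescornel, J.-M. Loubes and C. Chabriac, Unbiased risk estimation method for covariance estimation, arXiv:1112.4735.

\bibitem{LZ} D. Li and H. Zou, SURE information criteria for large covariance matrix estimation and their asymptotic properties, arXiv:1406.6514.

\bibitem{MTS} T. L. Marzetta, G. H. Tucci and S. H. Simon, A random matrix-theoretic approach to handling singular covariance estimates, \emph{IEEE Trans. Inform. Theory} 57 (2011), 6256--6271.

\bibitem{SC} P. Shah and V. Chandrasekaran, Group symmetry and covariance regularization, arXiv:1111.7061.

\bibitem{St} C. M. Stein, Estimation of the mean of a multivariate normal distribution, \emph{Ann. Statist.} 9 (1981), 1135--1151.

\bibitem{Th} M. A. Thornton, Symmetry-aware convex shrinkage for high-dimensional covariance estimation, arXiv:2605.17111.

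\bibitem{Tou} A. Touloumis, Nonparametric Stein-type shrinkage covariance matrix estimators in high-dimensional settings, arXiv:1410.4726.

\bibitem{TW} G. H. Tucci and K. Wang, New methods for handling singular sample covariance matrices, \emph{IEEE Trans. Inform. Theory} 65 (2019), 770--786; arXiv:1111.0235.

\bibitem{Viana} M. A. G. Viana, The covariance structure of random permutation matrices, in \emph{Algebraic Methods in Statistics and Probability}, Contemp. Math. 287, Amer. Math. Soc., 2001.

\end{thebibliography}

\end{document}
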